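# SOLUTION OF SCALED LIPSCHITZ MONOTONE COMPLEMENTARITY PROBLEMS USING A RANDOMIZED QUASI-NEWTON POTENTIAL REDUCTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a homogeneous potential reduction algorithm for monotone complementarity problems in $n$ variables whose mapping is continuously differentiable and satisfies a scaled Lipschitz condition. Let $\nu$ be a known scaled Lipschitz constant of the homogeneous model. Every step lowers the Huang–Mehrotra potential function by at least $1/(200\nu)$, even if the Newton system is solved only to relative residual $1/2$. We show that the same condition forces the Newton matrix to change slowly in the Frobenius norm, and we maintain its inverse by randomized low rank updates. From the standard starting point and in exact real arithmetic, the gap and the residual are reduced by a factor $\epsilon$ with an expected $\tilde O(\nu n\log(1/\epsilon))$ products of the Jacobian or its transpose with a vector. With fast matrix multiplication the expected number of further operations is $\tilde O(\nu n^{5/2}\log(1/\epsilon))$. For earlier interior point methods on this class the corresponding orders are $n^{3/2}$ and $n^{\omega+1/2}$, where $\omega$ is a matrix multiplication exponent. For bounded $\nu$ and $\epsilon=n^{-6}$ the number of queries is optimal up to logarithmic factors.

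**Key words.** monotone complementarity problems, homogeneous algorithms, potential reduction, quasi-Newton methods, inverse maintenance

**AMS subject classifications.** 90C33, 90C51, 90C53, 68Q25

## 1. Introduction

The monotone complementarity problem (MCP) asks for $x,s\in R^n$ such that
$$s=f(x),\qquad 0\le s\perp x\ge 0. \tag{1.1}$$
Throughout, $n\ge2$, and $f$ is continuous and monotone on $R^n_+$ and continuously differentiable on $R^n_{++}$. We write $X=\mathrm{diag}(x)$, and $e$ for the vector of ones. An unmarked norm is Euclidean or spectral, and $\tilde O$ hides powers of $\log n$.

We assume the scaled Lipschitz condition (SLC): there is an increasing function $\nu_f:(0,1)\to(1,\infty)$ with
$$\|X(f(x+h)-f(x)-\nabla f(x)h)\|_1\le \nu_f(\beta)\,h^T\nabla f(x)h \tag{1.2}$$
whenever $x>0$ and $\|X^{-1}h\|_\infty\le\beta<1$. Such mappings need not be separable. For example, take $f(x)=Mx+q-\sum_i a_i/(1+a_i^Tx)$, with $M$ positive semidefinite and any number of vectors $a_i\ge0$. It satisfies (1.2) with $\nu_f(\beta)=1/(1-\beta)$, and one step can change its Jacobian by a dense matrix of full rank.

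Potra and Ye [21] analyzed potential reduction under SLC from a feasible starting point. Andersen and Ye [1] removed the need for such a point by a homogeneous model of dimension $\bar n=n+1$. Their path following method takes $O(\sqrt n\log(1/\epsilon))$ iterations.

Huang and Mehrotra [10] gave a potential reduction algorithm for this model, based on a function $\Phi_\rho$ with $\rho\ge\bar n+\sqrt{\bar n}$. Their main result [10, Theorem 3.9] guarantees a reduction of $0.278\beta/(1-\beta)$ per exact Newton step. Its hypothesis (3.16) forces $\beta=O(\sqrt{\bar n}/\rho)$. For fixed $\nu_f$ the guaranteed reduction is therefore at most of order $n^{-1/2}$, and the resulting iteration bound is at best $O(n\log(1/\epsilon))$.

Our concern is the total cost of such methods. A *Jacobian product* is a vector $\nabla f(x)h$ or $\nabla f(x)^Th$. If $f$ is given by an arithmetic program, automatic differentiation computes one at a constant multiple of the cost of $f(x)$. Exact real operations, square roots, comparisons and Gaussian samples have unit cost. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied, and hence inverted [4], in $O(m^\omega)$ operations. One may take $\omega=2.38$ [6], and a recent preprint [20] announces that every $\omega>9/4$ is possible.

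Each iteration of the methods above forms a Jacobian and solves a new linear system. The best of them thus uses order $n^{3/2}$ Jacobian products and $n^{\omega+1/2}$ operations per digit of accuracy.

For linear programming, the cost of the linear algebra has been amortized since Karmarkar [14], and it is now essentially that of matrix multiplication [5, 13]. Similar bounds hold for block separable convex programs [17]. These results use the fact that only a diagonal or block diagonal part of the Newton matrix varies. Without such structure, cutting plane methods need a nearly linear number of oracle calls and a cubic number of operations [12]. The closest work to ours is that of Vladu [22]. His quasi-Newton method optimizes over a convex set with a strongly self-concordant barrier [16] of parameter $\tilde O(n)$. It uses $\tilde O(n)$ gradients and $\tilde O(n^3)$ operations per digit, with steps shortened by a factor $\sqrt n$.

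Let $\nu=O(\nu_f(2/3))$ be the constant defined in Section 2, which we assume is known. We prove the following.

- The function $\Phi_\rho$ can be reduced by $1/(200\nu)$ at every step, from every positive starting point and for every $\rho\ge\bar n+\sqrt{\bar n}$. A crude solution of the Newton system suffices (Theorem 3.4).
- From the standard starting point, with $\rho=\bar n+\sqrt{\bar n}$ and $\omega\le5/2$, one digit costs $O(\nu\sqrt n)$ values of $f$ and, in expectation, $\tilde O(\nu n)$ Jacobian products and $\tilde O(\nu n^{5/2})$ operations (Theorem 4.4). The output is always correct.
- Any randomized algorithm needs $\Omega(n)$ queries to produce the same output at accuracy $n^{-6}$, even for affine $f$ (Theorem 5.1).

The first result improves [10, Theorem 3.9] by a factor of order $\rho/\sqrt{\bar n}\ge\sqrt n$, and brings the iteration bound down to that of [1]. The second is our main contribution. To our knowledge it is the first bound below $n^{\omega+1/2}$ operations for the whole SLC class.

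The key observation is that the $\ell_1$ norm in (1.2) bounds the change of the Jacobian in the Frobenius norm. So SLC already contains a nonsymmetric form of strong self-concordance. We combine this with three known tools: the block form of Broyden's inverse update [3, 7], randomized subspace iteration [9], and the binary update schedule of robust interior point methods [5, 18]. Low rank maintenance under a Frobenius bound also appears in [11], for an explicitly known slack matrix.

Section 2 recalls the homogeneous model. Section 3 gives the algorithm and its convergence analysis. Section 4 shows how to compute the directions and bounds the total cost. Section 5 proves the lower bound, and Section 6 has concluding remarks.

## 2. The homogeneous model and a shifted mapping

Andersen and Ye [1] associate with $f$ the mapping
$$F(x,\tau):=\begin{pmatrix}\tau f(x/\tau)\\ -x^Tf(x/\tau)\end{pmatrix},\qquad (x,\tau)\in R^{\bar n}_{++}.$$
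The homogeneous problem (HMCP) is (1.1) with $F$ in place of $f$, in the variables $(x,\tau)$ and $(s,\kappa)$.

Since $F$ may be undefined on the boundary, a *solution* of HMCP means a limit of positive points along which $(s,\kappa)-F(x,\tau)\to0$. A solution is *maximal* if every component that is positive in some solution is positive in it.

**THEOREM 2.1** (Andersen and Ye [1]; see also [10, Theorem 2.1]).

1. *$F$ is monotone and positively homogeneous of degree one, and $(x,\tau)^TF(x,\tau)=0$.*
2. *For $\beta<1/3$, $F$ satisfies (1.2) with*
$$\nu_F(\beta)=\frac1{1-\beta}\left(1+\frac{2\nu_f(2\beta/(1-\beta))}{1-\beta}\right).$$
3. *If $(x^*,\tau^*,s^*,\kappa^*)$ is a maximal solution of HMCP, then MCP is solvable exactly when $\tau^*>0$. In that case $(x^*/\tau^*,s^*/\tau^*)$ solves it.*

With $u=x/\tau$ and $\hat h=h-tu$, differentiation gives
$$\nabla F\begin{pmatrix}h\\t\end{pmatrix}=\begin{pmatrix}\nabla f(u)\hat h+tf(u)\\-f(u)^Th-u^T\nabla f(u)\hat h\end{pmatrix},\qquad 
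\nabla F^T\begin{pmatrix}h\\t\end{pmatrix}=\begin{pmatrix}\nabla f(u)^T\hat h-tf(u)\\f(u)^Th-u^T\nabla f(u)^T\hat h\end{pmatrix}.$$
Once $f(u)$ is known, either vector costs one Jacobian product and $O(n)$ operations.

From now on $x$ and $s$ denote $(x,\tau)$ and $(s,\kappa)$. By item 1, every solution of HMCP is complementary, and
$$x^TF(x')+x'^TF(x)\le0\qquad\text{for all }x,x'>0. \tag{2.1}$$
We fix a number $\nu\ge4$ with $\nu_F(1/\nu)\le\nu$. The choice $\nu=\max\{4,\nu_F(1/4)\}=O(\nu_f(2/3))$ is always valid.

### 2.1. The shifted mapping

Given $(x^0,s^0)>0$, let
$$r^0:=s^0-F(x^0),\qquad G(y):=F(y)+r^0.$$
We keep $r^0$ fixed and let the iterate $y$ grow, in the spirit of Nesterov, Todd and Ye [19]. Call $y$ *interior* if $y>0$ and $G(y)>0$. The point $y^0=x^0$ is interior. An interior point represents the pair
$$(x,s):=\theta(y)\,(y,G(y)),\qquad \theta(y):=\frac{(x^0)^Ts^0}{y^TG(y)}. \tag{2.2}$$
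By homogeneity, with $\theta=\theta(y)$,
$$s-F(x)=\theta r^0,\qquad x^Ts=\theta\,(x^0)^Ts^0. \tag{2.3}$$
Thus the residual and the gap are reduced by exactly the same factor. Moreover $x^Tr^0=(x^0)^Ts^0$, so the represented points cannot collapse to zero.

Write $N_y(h):=G(y+h)-G(y)-\nabla G(y)h$. The choice of $\nu$ gives
$$\|YN_y(h)\|_1\le\nu\,h^T\nabla G(y)h\qquad\text{if } y>0,\ \|Y^{-1}h\|_\infty\le1/\nu. \tag{2.4}$$

## 3. An inexact potential reduction homogeneous algorithm

For $\rho\ge\bar n+\sqrt{\bar n}$, the potential function of [10] is
$$\Phi_\rho(x,s):=\frac\rho2\log\left\{(x^Ts)^2+\|s-F(x)\|^2\right\}-\sum_{j=1}^{\bar n}\log x_js_j.$$
For an interior point $y$ let $z:=G(y)$ and $v:=Yz$. Define
$$\psi(y):=\bar n\log(e^Tv/\bar n)-\sum_j\log v_j\ge0.$$
Substituting (2.2) and (2.3) gives
$$\Phi_\rho(x,s)=(2\bar n-\rho)\log e^Tv-\sum_j\log v_j+c_1=\psi(y)+(\rho-\bar n)\log\theta(y)+c_2, \tag{3.1}$$
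where $c_1$ and $c_2$ do not depend on $y$.

Let $J:=\nabla G(y)$, $D:=(YZ)^{1/2}$ and $D_{\min}:=\min_j\sqrt{v_j}$. Define
$$W:=D^{-1}Y,\qquad A:=D^{-1}(YJ+Z)=WJ+W^{-1},\qquad g:=D^{-1}e-\frac{2\bar n-\rho}{e^Tv}De.$$
The Newton system is $Ah=g$. We accept any $h$ with
$$\|Ah-g\|\le\tfrac12\|g\|. \tag{3.2}$$
From here on $\beta:=1/(100\nu)\le1/400$.

> **Algorithm 1.** Inexact potential reduction
>
> **Input:** $(x^0,s^0)>0$, $\rho\ge\bar n+\sqrt{\bar n}$, $\nu$, and $\epsilon\in(0,1)$.
>
> 1. Set $y^0:=x^0$ and $k:=0$.
> 2. If $\theta(y^k)\le\epsilon$, return the pair $(x^k,s^k)$ represented by $y^k$.
> 3. With $A$, $g$ and $D_{\min}$ taken at $y^k$, find $h$ satisfying (3.2).
> 4. Set $y^{k+1}:=y^k+\beta D_{\min}h/\|Ah\|$ and $k:=k+1$. Go to 2.

### 3.1. Potential function reduction using an inexact direction

The estimates in this subsection follow the pattern of Kojima, Mizuno and Yoshise [15]. In contrast to [10], we keep the nonlinear remainder in the $\ell_1$ norm throughout.

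**LEMMA 3.1.** *At an interior point, $A$ is nonsingular, and every $h$ satisfies*
$$\max\{\|W^{-1}h\|,\|WJh\|\}\le\|Ah\|,\qquad h^TJh\le\tfrac14\|Ah\|^2,$$
$$\max\{\|Y^{-1}h\|,\|Z^{-1}Jh\|\}\le\|Ah\|/D_{\min}.$$

*Proof.* The vectors $W^{-1}h$ and $WJh$ have sum $Ah$ and inner product $h^TJh\ge0$. This gives the first line and nonsingularity. The second line follows from $Y^{-1}=D^{-1}W^{-1}$ and $Z^{-1}=D^{-1}W$. □

Let $\chi:=D_{\min}/\sqrt{e^Tv}\le1$. For a step $y^+=y+d$ define
$$p:=Y^{-1}d,\qquad q:=Z^{-1}(G(y^+)-z),\qquad \lambda:=\frac{(y^+)^TG(y^+)}{e^Tv}-1.$$

**LEMMA 3.2.** *Let $y$ be interior and $\|Ad\|=\beta D_{\min}$. Then $y^+$ is interior, and*
$$\|p\|\le\beta,\qquad \|q\|\le1.01\beta,\qquad \|p+q-D^{-1}Ad\|_1\le\beta/400,$$
$$\lambda=\frac{(De)^TAd}{e^Tv},\qquad|\lambda|\le\beta\chi.$$

*Proof.* Lemma 3.1 bounds $\|p\|$ and $\|Z^{-1}Jd\|$ by $\beta$. Together with (2.4) it also gives
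$$\|Z^{-1}N_y(d)\|_1\le D_{\min}^{-2}\|YN_y(d)\|_1\le\nu\beta^2/4=\beta/400.$$
Now $q=Z^{-1}Jd+Z^{-1}N_y(d)$ and $p+Z^{-1}Jd=D^{-1}Ad$. This proves the first line, and hence $y^+$ is interior.

The function $y^TG(y)=y^Tr^0$ is linear in $y$. Its increment therefore equals its derivative $y^TJd+z^Td=(De)^TAd$. The bound on $\lambda$ follows from $\|De\|=\sqrt{e^Tv}$. □

The next lemma is the analogue of [15, Lemma 2.5].

**LEMMA 3.3.** *The number $\Gamma:=D_{\min}\|g\|$ satisfies $\Gamma\ge\max\{\sqrt3/2,\ (\rho-\bar n)\chi\}$.*

*Proof.* The vector $g$ is the sum of the orthogonal vectors $D^{-1}e-(\bar n/e^Tv)De$ and $((\rho-\bar n)/e^Tv)De$. In the first, keep only a coordinate with smallest $v_j$. This gives
$$\Gamma^2\ge(1-\bar n\chi^2)^2+(\rho-\bar n)^2\chi^2\ge(1-\bar n\chi^2)^2+\bar n\chi^2\ge\tfrac34.\qquad\square$$

**THEOREM 3.4.** *Suppose $f$ satisfies SLC and $\nu$ is as in Section 2. For every $(x^0,s^0)>0$ and every $\rho\ge\bar n+\sqrt{\bar n}$, the pairs generated by Algorithm 1 are positive, satisfy (2.3), and obey*
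$$\Phi_\rho(x^{k+1},s^{k+1})-\Phi_\rho(x^k,s^k)\le-\frac1{200\nu}.$$

*Proof.* By Lemma 3.3, $g\ne0$. Condition (3.2) then implies that $Ah\ne0$ and that the angle between $Ah$ and $g$ is at most $\pi/6$. So the step $d$ is well defined, Lemma 3.2 applies, and
$$g^TAd\ge\tfrac{\sqrt3}2\beta\Gamma.$$
We use (3.1), the inequalities $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, and Lemma 3.2. The change in $\Phi_\rho$ is
$$\begin{aligned}
&(2\bar n-\rho)\log(1+\lambda)-\sum_j\log(1+p_j)-\sum_j\log(1+q_j)\\
&\quad\le(2\bar n-\rho)\lambda+(\rho-\bar n)\lambda^2-e^T(p+q)+\|p\|^2+\|q\|^2\\
&\quad\le-g^TAd+(\rho-\bar n)\lambda^2+\beta/400+3\beta^2.
\end{aligned}$$
By Lemmas 3.2 and 3.3, $(\rho-\bar n)\lambda^2\le(\rho-\bar n)\beta^2\chi^2\le\beta^2\Gamma$. The change is therefore at most
$$-\left(\tfrac{\sqrt3}2-\beta\right)\beta\Gamma+\beta/400+3\beta^2\le-\beta/2,$$
because $\Gamma\ge\sqrt3/2$ and $\beta\le1/400$. □

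### 3.2. Convergence of the inexact algorithm

**THEOREM 3.5.** *Under the hypotheses of Theorem 3.4, Algorithm 1 returns a positive pair satisfying (2.3) with $\theta\le\epsilon$ after at most*
$$T:=\left\lceil200\nu\left(\psi(y^0)+(\rho-\bar n)\log(1/\epsilon)\right)\right\rceil \tag{3.3}$$
*iterations. If $x^0=s^0=e$, then $\psi(y^0)=0$.*

*Proof.* We have $\theta(y^0)=1$ and $\psi\ge0$. Hence (3.1) and Theorem 3.4 give
$$(\rho-\bar n)\log\theta(y^k)\le\psi(y^0)-k/(200\nu).$$
If $x^0=s^0=e$, then $v=e$ at $y^0$. □

The limit points keep the property proved in [10, Theorem 3.14]. The argument is that of Güler and Ye [8], and we include it because our directions are inexact.

**THEOREM 3.6.** *Under the same hypotheses, run Algorithm 1 without its stopping test. Then $(x^k,s^k)$ is bounded, and every limit point is a maximal solution of HMCP.*

*Proof.* Write $\theta_k=\theta(y^k)$, so that $\theta_k\to0$. Taking $x'=x^0$ in (2.1) and using (2.3) gives
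$$(s^0)^Tx^k+(x^0)^Ts^k\le(1+\theta_k)(x^0)^Ts^0.$$
So the sequence is bounded, and by (2.3) its limit points are solutions.

By (3.1), Lemma 3.2 and Theorem 3.4, a step increases $\psi$ by at most $-\beta/2+(\rho-\bar n)\beta\chi$. Thus $\psi$ can increase only if $\chi>1/(2(\rho-\bar n))$. In that case $\psi\le2\bar n\log(2(\rho-\bar n))$ before the step, and the increase is at most $(\rho-\bar n)\beta$. Hence $\psi(y^k)$ is bounded.

The terms of $\sum_j\log(e^Tv/v_j)=\psi+\bar n\log\bar n$ are nonnegative, so each is bounded. Consequently there is $c>0$ with $x^k_js^k_j\ge c\,\theta_k$ for all $j$ and $k$.

Let $(x^*,s^*)$ be any solution. Passing to the limit in (2.1) along its defining sequence gives
$$(s^*)^Tx^k+(x^*)^Ts^k\le\theta_k(x^*)^Tr^0.$$
If $x_j^*>0$, then $s_j^k=O(\theta_k)$, so $x_j^k$ is bounded away from zero. The same argument applies when $s^*_j>0$. □

## 4. Computation of the search directions

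We now obtain (3.2) without forming or factoring $A$ at most iterations.

### 4.1. Change of the Newton matrix

**LEMMA 4.1.** *Let $y$ be interior and $\|Ad\|=\beta D_{\min}$. The Newton matrix $A^+$ at $y^+=y+d$ satisfies*
$$\|A^+A^{-1}-I\|_F\le1/32.$$

*Proof.* Put $\delta:=\beta D_{\min}$ and $J^+:=\nabla G(y^+)$. Take any $h$ with $\|Ah\|=\delta$, and let $\Lambda:=\|Y(J^+-J)h\|_1$. The definition of $N_y$ gives the identity
$$(J^+-J)h=N_y(d+h)-N_y(d)-N_{y^+}(h).$$
By Lemma 3.1, all three displacements have relative size at most $2\beta\le1/\nu$ at their base points. So (2.4) applies to each.

We have $y\le y^+/(1-\beta)$ and
$$h^TJ^+h\le h^TJh+\|Y^{-1}h\|_\infty\Lambda\le\delta^2/4+\beta\Lambda.$$
Therefore
$$\Lambda\le\nu\delta^2+\frac{\nu\delta^2}4+\frac\nu{1-\beta}\left(\frac{\delta^2}4+\beta\Lambda\right).$$
Since $\nu\beta=1/100$, this yields $\Lambda\le2\nu\delta^2$. By linearity, the matrix $E:=Y(J^+-J)A^{-1}$ satisfies
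$$\|Ea\|_1\le2\nu\delta\|a\|\qquad\text{for every }a.$$
By duality, $\|E^T\xi\|\le2\nu\delta$ for every $\xi\in\{-1,1\}^{\bar n}$. The average of $\|E^T\xi\|^2$ over these sign vectors is $\|E\|_F^2$. Hence $\|E\|_F\le2\nu\delta$, and
$$\|W(J^+-J)A^{-1}\|_F=\|D^{-1}E\|_F\le2\nu\beta=0.02. \tag{4.1}$$

It remains to account for the scaling. We have $W^+=\Theta W$, where $\Theta$ is diagonal with entries $\sqrt{(1+p_j)/(1+q_j)}$. Since $|p_j|,|q_j|\le0.01$,
$$|\Theta_{jj}^{\pm1}-1|\le|p_j-q_j|/1.98.$$
Lemma 3.2 then gives $\|\Theta^{\pm1}-I\|_F\le1.02\beta$ and $\|\Theta\|\le1.01$. Now
$$A^+-A=(\Theta-I)WJ+(\Theta^{-1}-I)W^{-1}+\Theta W(J^+-J).$$
By Lemma 3.1, $WJA^{-1}$ and $W^{-1}A^{-1}$ have spectral norm at most one. With (4.1) we obtain
$$\|A^+A^{-1}-I\|_F\le2.04\beta+0.0202\le1/32.\qquad\square$$

### 4.2. A low rank correction

Set
$$L:=\lceil\log_2\bar n\rceil,\qquad\gamma:=\frac1{16L},\qquad\ell:=96L^2.$$
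We store an approximate inverse $C$ of $A$. Its error $R:=AC-I$ is never formed. A product with $R$ or $R^T$ is computed from products with $A$, $C$ or their transposes.

> **Procedure 2.** $C'=\mathit{correctInverse}(A,C,m)$, for $1\le m<\bar n$
>
> 1. Draw $\Omega\in R^{\bar n\times m}$ with independent standard normal entries.
> 2. Compute $K:=(R^TR+\gamma^2I)^\ell\,\Omega$.
> 3. Compute $H:=C\sum_{i=0}^{\ell-1}(-R)^iK$ and $B:=AH$.
> 4. Return $C':=C+(H-CB)(B^TB)^{-1}B^T$. If $B^TB$ is singular, return $C$.

Step 2 is subspace iteration, and our analysis of it follows [9]. Step 4 is a block Broyden update. Singular values $\sigma_i$ are numbered in decreasing order.

**LEMMA 4.2.** *For given $A$, $C$ and $m$ there is an event of probability at least $1-2/\bar n^2$, called success, with the following property. On success, if $\|R\|\le1/2$, then $AC'-I=R(I-\Pi)$ for an orthogonal projector $\Pi$, and*
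$$\|AC'-I\|\le\sigma_{m+1}(R)+3\gamma.$$

*Proof.* Let $M:=R^TR+\gamma^2I$. Let $[U_1\ U_2]$ be an orthogonal matrix of eigenvectors of $M$, where $U_1$ belongs to the $m$ largest eigenvalues. The matrices $\Omega_i:=U_i^T\Omega$ have independent standard normal entries. Define success to mean
$$\|\Omega_1^{-1}\|_F\le\bar n^{7/2}\qquad\text{and}\qquad\|\Omega_2\|_F\le\bar n^2.$$

The norm of a row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others. That distance is the absolute value of a standard normal variable, so it is below $\bar n^{-3}$ with probability at most $\bar n^{-3}$. The first inequality therefore fails with probability at most $\bar n^{-2}$. By Markov's inequality, the same is true of the second. On success, $1+\|\Omega_2\Omega_1^{-1}\|\le\bar n^6$.

Assume success and $\|R\|\le1/2$, and put $\sigma:=\sigma_{m+1}(R)$. We have
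$$M^\ell-K\Omega_1^{-1}U_1^T=M^\ell U_2\,(U_2^T-\Omega_2\Omega_1^{-1}U_1^T).$$
Let $u$ be a unit vector orthogonal to the range of $K$. This identity and Jensen's inequality give
$$\|Ru\|^{2\ell}\le(u^TMu)^\ell\le u^TM^\ell u\le(\sigma^2+\gamma^2)^\ell\,\bar n^6.$$
Since $\bar n^{3/\ell}\le\exp(\gamma/2)\le1+\gamma$, we get
$$\|Ru\|\le(1+\gamma)(\sigma+\gamma)\le\sigma+2\gamma.$$
Equivalently, for each unit vector $a$, the vector $R^Ta$ lies within $\sigma+2\gamma$ of its projection $w$ on the range of $K$. Here $\|w\|\le1/2$.

Next, $B=(I-(-R)^\ell)K$. So $B$ has full column rank, and its range contains a vector within $2^{-\ell}\le\gamma$ of $w$. If $\Pi$ is the orthogonal projector onto the range of $B$, it follows that $\|(I-\Pi)R^T\|\le\sigma+3\gamma$. Finally,
$$AC'-I=R+(B-ACB)(B^TB)^{-1}B^T=R(I-\Pi).\qquad\square$$

### 4.3. The update schedule

For $k\ge1$ let $b_k$ be the largest power of two dividing $k$. Let $b^*\ge1$ be the least power of two with $Lb^*\ge\sqrt{\bar n}$. Then
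$$\sqrt{\bar n}/L\le b^*\le\min\{2^L,2\sqrt{\bar n}\}. \tag{4.2}$$
An *epoch* is a block of $b^*$ iterations that starts at a multiple of $b^*$. If $k$ is not such a multiple, then $(Lb_k)^2<\bar n$. Write $A_k$ and $g_k$ for $A$ and $g$ at $y^k$.

> **Procedure 3.** $h=\mathit{computeDirection}(k)$
>
> 1. If $b^*$ divides $k$ (including $k=0$), form $A_k$ and set $C_k:=A_k^{-1}$. Otherwise set $C_k:=\mathit{correctInverse}(A_k,C_{k-1},(Lb_k)^2)$.
> 2. Set $h:=C_kg_k$.
> 3. If (3.2) fails, form $A_k$, and reset $C_k:=A_k^{-1}$ and $h:=C_kg_k$.

**LEMMA 4.3.** *Suppose that all calls to Procedure 2 in the epoch of $k$, up to and including iteration $k$, succeed. Then the matrix $C_k$ of step 1 satisfies $\|A_kC_k-I\|\le1/4$, and no reset occurs in step 3.*

*Proof.* Let $R_k:=A_kC_k-I$. Let $\iota(k)$ be the number of ones in the binary expansion of $k\bmod b^*$. By (4.2), $\iota(k)\le L$. We prove by induction within the epoch that
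$$\|R_k\|\le4\gamma\,\iota(k)\le1/4.$$
This bound implies (3.2). At the start of the epoch, $R_k=0$.

Consider a later $k$. For each $i\le k$ after the start of the epoch, the error before the correction is
$$R_i^-:=A_iC_{i-1}-I=R_{i-1}+\Delta_i,\qquad\Delta_i:=(A_iA_{i-1}^{-1}-I)(I+R_{i-1}).$$
Lemma 4.1 and the induction hypothesis give $\|\Delta_i\|_F\le1/16$ and $\|R_i^-\|\le1/2$. By Lemma 4.2, $R_i=R_i^-(I-\Pi_i)$.

Put $b=b_k$ and unroll the last $b$ iterations:
$$R_k^-=R_{k-b}P+\sum_{i=k-b+1}^k\Delta_iP_i.$$
Here $P$ and the $P_i$ are products, possibly empty, of orthogonal projectors. The sum therefore has Frobenius norm at most $b/16$. With $m=(Lb)^2$, Weyl's inequality gives
$$\sigma_{m+1}(R_k^-)\le\|R_{k-b}\|+\frac b{16\sqrt m}=\|R_{k-b}\|+\gamma.$$
Lemma 4.2 now yields $\|R_k\|\le\|R_{k-b}\|+4\gamma$. The index $k-b$ is in the same epoch and $\iota(k-b)=\iota(k)-1$, which completes the induction. □

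### 4.4. Total cost

**THEOREM 4.4.** *Suppose $f$ satisfies SLC, and a constant $\nu$ as in Section 2 is given. Run Algorithm 1 with Procedure 3 in exact real arithmetic. Then Theorems 3.4–3.6 hold for every outcome of the random choices. With $T$ as in (3.3), the algorithm uses at most $T+1$ values of $f$ and, in expectation,*
$$O(n+T\sqrt n\log^3n)\ \text{ Jacobian products},$$
$$O\big(n^\omega+T(n^2+n^{\omega-1/2})\log^4n\big)\ \text{ further operations}.$$
*In particular, let $x^0=s^0=e$, $\rho=\bar n+\sqrt{\bar n}$, $\epsilon\le1/2$ and $\omega\le5/2$. Then the three counts are*
$$O\big(\nu\sqrt n\log\tfrac1\epsilon\big),\qquad O\big(\nu n\log^3n\log\tfrac1\epsilon\big),\qquad O\big(\nu n^{5/2}\log^4n\log\tfrac1\epsilon\big).$$

*Proof.* Procedure 3 always returns a direction satisfying (3.2), which proves the first assertion. Apart from corrections and inversions, an iteration takes one value of $f$, $O(1)$ Jacobian products and $O(n^2)$ operations.

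*Corrections.* A correction of rank $m$ takes $O(\ell m)$ Jacobian products. It also takes one inversion of order $m$, and $O(\ell)$ matrix multiplications in which one dimension is $m$ and the others are at most $\bar n$. Splitting into $m\times m$ blocks bounds the operations by $O(\ell n^2m^{\omega-2})$.

For each power of two $b$ with $Lb<\sqrt{\bar n}$, at most $T/b$ corrections have rank $(Lb)^2$. There are at most $L$ such values of $b$. Up to a constant factor, the number of products is therefore
$$\sum_b\frac Tb\,\ell(Lb)^2=O(T\ell L\sqrt n),$$
and the number of operations is
$$\sum_b\frac Tb\,\ell n^2(Lb)^{2\omega-4}=T\ell Ln^2\sum_b(Lb)^{2\omega-5}=O\big(T\ell L^2n^2\max\{1,n^{\omega-5/2}\}\big).$$

*Inversions.* Forming and inverting $A_k$ takes $\bar n$ products and $O(n^\omega)$ operations. By (4.2), step 1 does this at most $1+TL/\sqrt{\bar n}$ times.

By Lemma 4.3, a reset in step 3 requires a failed call in the current epoch. Each call draws a fresh $\Omega$, so it fails with probability at most $2/\bar n^2$ given the past. The expected number of resets is thus at most $2Tb^*/\bar n^2\le4T\bar n^{-3/2}$.

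Adding these costs and using $\ell=O(\log^2n)$ proves the general bounds. In the special case, $T=O(\nu\sqrt n\log(1/\epsilon))$. □

*Remark.* Suppose that $\nabla f$ is supplied as a matrix at each iterate, as in [1, 10]. The Jacobian products can then be computed in blocks within the stated bound on operations. For $\omega\le5/2$, the amortized cost of an iteration is within logarithmic factors of the cost of reading a dense Jacobian.

*Remark.* At the start of an epoch, $y^k$ may be replaced by any interior point of no larger potential, for example one found by a heuristic. The iteration and cost bounds are unchanged, apart from the cost of finding that point, because each epoch begins with an exact inverse. The cost bounds do not cover heuristic steps at every iteration, which [10] allows.

## 5. A lower bound on the number of queries

A *query* is a value of $f$ or a Jacobian product, at any point. Braverman, Hazan, Simchowitz and Woodworth [2] proved nearly linear query lower bounds for linear systems. We adapt their idea that the unexplored part of a random matrix may still make it nearly singular.

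**THEOREM 5.1.** *Let $n$ be even and sufficiently large, and let $x^0=s^0=e$. No randomized algorithm with at most $n/2-2$ queries can, for every affine monotone $f$, return with probability at least $1/2$ a positive pair satisfying (2.3) with $\theta\le n^{-6}$.*

*Proof.* Suppose such an algorithm exists. Let $Q$ be skew-symmetric of order $n$, with independent standard normal entries above the diagonal. Let $c$ be an independent standard normal vector, which we reveal to the algorithm. Take
$$f(u)=Q(u-e)-n^{-3}c.$$
Each query can be answered by one product with $Q$.

*The least singular value.* We first show that
$$\Pr\{\sigma_n(Q)\le t\}\le n^{3/2}t. \tag{5.1}$$
If $\sigma_n(Q)\le t$, some column $i$ is within $t\sqrt n$ of the span of the others. Deleting row and column $i$ leaves a skew-symmetric matrix of odd order, which has a unit null vector. Extended by a zero, this vector is orthogonal to the other columns and independent of column $i$. Its inner product with column $i$ is standard normal. A union bound over $i$ proves (5.1).

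*Reduction to a linear system.* With probability $1-o(1)$ we have $\|Q^{-1}\|\le n^2$ and $\|c\|\le n/2$. Assume these bounds, and assume that the output $(x,s)$ is correct. Write $x=(x',\tau)$.

Let $u^*:=e+n^{-3}Q^{-1}c$ and $x^*:=(u^*,1)$. The entries of $x^*$ lie in $[1/2,3/2]$. The mapping $F$ is linear and skew-symmetric, and $F(x^*)=0$. So $x^*$ is orthogonal to every value of $F$, and
$$(x^*)^Ts=\theta(x^*)^Tr^0=\theta e^Tx^*\le\tfrac32\theta\bar n.$$
Hence $\|s\|_1\le3\theta\bar n$. Also $\|r^0\|\le2\sqrt{\bar n}$, so $\|F(x)\|\le5\theta\bar n$.

The first block of $F(x)$ is $Q(x'-\tau u^*)$. Therefore $\|x-\tau x^*\|\le5\theta\bar nn^2$, and
$$\bar n=x^Tr^0\le\tfrac32\tau\bar n+10\theta\bar n^{3/2}n^2.$$
For large $n$ this gives $\tau\ge1/2$. The vector $\hat u:=n^3(x'/\tau-e)$ then satisfies
$$\|Q\hat u-c\|=n^3\|f(x'/\tau)\|\le10\theta\bar nn^3\le20n^{-2}. \tag{5.2}$$
Thus (5.2) holds with probability at least $1/2-o(1)$. Choose a finite number $P$ such that the event $\mathcal E$, that (5.2) holds and $\|\hat u\|\le P$, has probability at least $1/3$.

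*The unexplored part of $Q$.* Add the product $Q\hat u$ to the queries. Then $\mathcal E$ is determined by the transcript, in which we include $c$ and the algorithm's random choices. Let $V$ be the span of the vectors multiplied by $Q$. Since $\dim V\le n/2-1$, the transcript determines a unit vector $a$ orthogonal to $V+QV$.

Apply orthogonal invariance one query at a time. Given the transcript, the compression of $Q$ to $V^\perp$ is again a standard Gaussian skew-symmetric matrix. So $Qa$ is standard normal in $V^\perp\cap a^\perp$ and independent of the compression of $Q$ to $a^\perp$.

The latter compression has odd order, and hence a unit null vector $w$. Then $\|Qw\|=|w^TQa|$, and $w^TQa$ is conditionally a centered normal variable of variance at most one. For $0<t\le1$ it follows that
$$\Pr\{\mathcal E\text{ and }\sigma_n(Q)\le t\}\ge\frac13\cdot\frac t2.$$

On this event, a unit left singular vector $u$ for $\sigma_n(Q)$, chosen as a function of $Q$ alone, satisfies $|u^Tc|\le tP+20n^{-2}$. Since $c$ is independent of $Q$, (5.1) gives
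$$t/6\le n^{3/2}t\,(tP+20n^{-2}).$$
Divide by $t$ and let $t\to0$. We obtain $1/6\le20n^{-1/2}$, which is false for large $n$. □

By Markov's inequality, an algorithm that is always correct needs more than $n/4-1$ expected queries on some affine instance. Affine monotone mappings admit $\nu=9$, so Theorem 4.4 solves them to accuracy $n^{-6}$ with $O(n\log^4n)$ expected queries. The two bounds agree up to logarithmic factors.

## 6. Concluding remarks

For a fixed, known scaled Lipschitz constant, one digit of accuracy needs as many Jacobian products as $O(\log^3n)$ full Jacobians, and $\tilde O(n^{5/2})$ operations, both in expectation. No separability or symmetry of $f$ is used. The $\ell_1$ norm in (1.2) is essential to our proof of Lemma 4.1, so the results do not extend automatically to variants of SLC stated in the Euclidean norm.

The analysis is in exact arithmetic. We make no claim about bit complexity or practical performance. It remains open whether the operation count can be lowered to $n^{\omega+o(1)}$, as it can for linear programming [13].

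## REFERENCES

[1] E.D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Mathematical Programming, 84 (1999), pp. 375–399.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT 2020; arXiv:1911.02212.

[3] C.G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Mathematics of Computation, 19 (1965), pp. 577–593.

[4] J.R. Bunch and J.E. Hopcroft, *Triangular factorization and inversion by fast matrix multiplication*, Mathematics of Computation, 28 (1974), pp. 231–236.

[5] M.B. Cohen, Y.T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, Journal of the ACM, 68 (2021).

[6] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, Journal of Symbolic Computation, 9 (1990), pp. 251–280.

[7] R.M. Gower and P. Richtárik, *Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms*, SIAM Journal on Matrix Analysis and Applications, 38 (2017), pp. 1380–1409.

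[8] O. Güler and Y. Ye, *Convergence behavior of interior-point algorithms*, Mathematical Programming, 60 (1993), pp. 215–228.

[9] N. Halko, P.-G. Martinsson, and J.A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Review, 53 (2011), pp. 217–288.

[10] K.-L. Huang and S. Mehrotra, *Solution of monotone complementarity and general convex programming problems using a modified potential reduction interior point method*, preprint, Northwestern University. Theorem and equation numbers refer to this version.

[11] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan, and Z. Song, *A faster interior point method for semidefinite programming*, FOCS 2020.

[12] H. Jiang, Y.T. Lee, Z. Song, and S.C. Wong, *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, STOC 2020.

[13] S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

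[14] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[15] M. Kojima, S. Mizuno, and A. Yoshise, *An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems*, Mathematical Programming, 50 (1991), pp. 331–342.

[16] A. Laddha, Y.T. Lee, and S. Vempala, *Strong self-concordance and sampling*, STOC 2020.

[17] Y.T. Lee, Z. Song, and Q. Zhang, *Solving empirical risk minimization in the current matrix multiplication time*, COLT 2019.

[18] Y.T. Lee and S. Vempala, *Tutorial on the robust interior point method*, arXiv:2108.04734, 2021.

[19] Yu. Nesterov, M.J. Todd, and Y. Ye, *Infeasible-start primal-dual methods and infeasibility detectors for nonlinear programming problems*, Mathematical Programming, 84 (1999), pp. 227–267.

[20] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

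[21] F.A. Potra and Y. Ye, *Interior-point methods for nonlinear complementarity problems*, Journal of Optimization Theory and Applications, 88 (1996).

[22] A. Vladu, *Interior point methods with a gradient oracle*, arXiv:2304.04550, 2023.
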